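# How Special Is the Linear Dependence Case of Optimizing over the Efficient Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for maximizing a linear function over the efficient set of a multiple objective linear program require that function to be a linear combination of the criteria. Different criteria, however, can generate the same efficient set, and we ask how much the requirement really excludes. We show that every problem with $k$ criteria can be put into the linear dependence case with $k+1$ criteria, without changing its feasible set, efficient set or objective function. For rational data this takes polynomial time, and $k+1$ is best possible for every $k\ge 2$. For three criteria, we characterize the graphs of nondominated extreme outcomes, labeled by objective values, that occur in the linear dependence case, provided that adjacent values differ. Finally, for each fixed $k\ge3$, deciding whether the additional criterion can be saved is complete for the existential theory of the reals, even on the unit cube. Saving it can require irrational criteria.

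**Key words.** Efficient set, multiple objective linear programming, linear dependence, Steinitz's theorem, existential theory of the reals.

## 1. Introduction

Let $X=\{x\in R^n\mid Ax\le b,\ x\ge0\}$ be a nonempty polytope. Let $C$ be a $k\times n$ matrix, $k\ge2$, whose rows $c_1^T,\dots,c_k^T$ are criteria to be maximized over $X$. A point $x\in X$ is *efficient* when no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. We write $E(C)$ for the set of efficient points. Given $d\in R^n$, consider the problem

$$\max\langle d,x\rangle,\quad\text{subject to } x\in E(C).$$

Following Benson [1], we call it problem (PI) in general. We call it problem (PD) in the *linear dependence case*, where $d^T=w^TC$ for some $w$.

Benson solved problem (PD) by combining bisection on a parametric bilinear program with a search along efficient edges. He regarded the dependence as essential, and showed by an example that his formula for the optimal value can fail without it. Dependence also allows the problem to be moved to the outcome set $CX$, which is the setting of later algorithms such as [2] and [11].

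The problem itself is determined by $E(C)$ and $d$, whereas the hypothesis concerns the matrix $C$. This suggests the following definition.

DEFINITION 1.1. A matrix $C'$ is a *presentation* of $E(C)$ when $E(C')=E(C)$, both sets being taken over the same $X$. The presentation is *dependent* when $d^T=w^TC'$ for some $w$.

We ask which problems have a dependent presentation, and how many criteria it needs. The answers are as follows.

(a) Every problem has a dependent presentation with $k+1$ rows, and $w$ can be any prescribed vector with entries of both signs (Theorem 3.1). Benson's algorithm therefore solves problem (PI). In general, neither the extra row nor the sign condition can be dropped.

(b) With three criteria, dependence is a real restriction. When adjacent nondominated extreme outcomes have different objective values, its effect on their graph and values has an exact combinatorial description (Theorem 4.1 and Corollary 4.1).

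(c) For each fixed $k\ge3$, deciding whether a dependent presentation with $k$ rows exists is as hard as solving systems of polynomial equations over the reals. This holds even when $X$ is the unit cube and $d$ is a 0–1 vector (Theorem 5.1).

To our knowledge the question has not been raised before. Changes of criteria that preserve the efficient set have been studied with the opposite aim of removing criteria or reducing dimension [6], [13], [20]. Löhne and Weißing [12] use one additional objective to convert a vector linear program into a multiple objective one, but their conversion does not preserve the efficient set.

The closest result to (b) is the theorem of Mihalisin and Klee [14], which characterizes the orientations that linear functions induce on graphs of 3-polytopes. Our case $w>0$ is a counterpart of theirs. The case of mixed signs, in which there can be many local optima, does not arise for polytopes. The proof builds on Tutte's drawings [21] and Maxwell's lifting (see [16]). It also uses the idea, due to Chrobak, Goodrich and Tamassia [4], of prescribing one coordinate of a drawing by means of a flow.

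Result (c) uses von Staudt's constructions in the manner of Mnëv [15] and Shor [19]. In our problem, one realization of the efficient set is part of the input. Hoffmann and Merckx [7] proved a hardness result in a similar spirit for allowable sequences with a realizable order type.

Section 2 collects background results. Sections 3, 4 and 5 prove (a), (b) and (c), and Section 6 contains concluding remarks.

## 2. Theoretical Background

We write $e$ for a vector of ones and $e_i$ for the unit vectors. The first result is classical [9].

THEOREM 2.1. *A point of $X$ is efficient if and only if it maximizes $\langle\lambda,Cx\rangle$ over $X$ for some $\lambda>0$.*

Suppose that a face is maximal among the faces of $X$ contained in $E(C)$. Applying the theorem to a relative interior point shows that this face is the full optimal set for some $\lambda>0$. The same is then true in every presentation of $E(C)$.

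When $X=[0,1]^n$, the optimal set of a linear function with sign vector $\sigma$ is

$$F(\sigma)=\{x\in X\mid x_j=1\text{ if }\sigma_j=+,\ \ x_j=0\text{ if }\sigma_j=-\}.$$

Thus $E(C)$ is the union of the faces $F(\operatorname{sign}\lambda^TC)$ over $\lambda>0$. Multiplying columns of $C$ by positive numbers does not change it.

The next lemma is the standard conformal decomposition [17].

LEMMA 2.1. *There is a finite set $\mathcal R\subset R^n$, depending only on $A$ and $C$, with the following property. For any $b$ and $x\in X$, every feasible direction $z$ at $x$ is a positive combination of vectors $r\in\mathcal R$ such that $r$ is a feasible direction at $x$, and each entry of $Cr$ is zero or has the sign of the same entry of $Cz$. If the entries of $A$ and $C$ are integers of absolute value at most $\alpha\ge1$, then $\mathcal R$ can be taken to consist of integer vectors with $\|r\|_\infty\le D=n!\,\alpha^n$.*

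*Proof.* Let $B$ consist of the rows of $A$, $-I$ and $C$. Consider the vectors $r$ for which each entry of $Br$ is zero or has the sign of the same entry of $Bz$. They form a pointed polyhedral cone that contains $z$, and all of them are feasible directions at $x$. Each extreme ray of this cone is determined by $n-1$ independent rows of $B$. Cramer's rule gives the bound. ■

## 3. Linear Dependence with One More Criterion

The construction has two parts. We first tilt all criteria slightly toward their sum, which is the usual way of bounding the weights away from zero. We then split one criterion into two nearly parallel ones.

THEOREM 3.1. *Let $w\in R^{k+1}$ have a positive entry and a negative entry. There is a $(k+1)\times n$ matrix $C'$ such that $w^TC'=d^T$ and $E(C')=E(C)$ for every right-hand side $b$. Its row space is spanned by $d^T$ and the rows of $C$. If $A$, $C$, $d$ and $w$ are rational, a rational $C'$ can be computed in polynomial time.*

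*Proof.* Number the entries of $w$ as $w_0,\dots,w_k$, with $w_0>0>w_1$. Let $\nu(y)$ be the sum of the absolute values of the negative entries of $y$. Choose $N\ge1$ such that $\|Cr\|_\infty\le N\nu(Cr)$ for all $r\in\mathcal R$ with $\nu(Cr)>0$. Put

$$\delta=\frac1{2k^2N},\qquad \tilde c_i=c_i+\delta\sum_{j=1}^kc_j,\qquad g=\frac12\Big(d-\sum_{i=2}^kw_i\tilde c_i\Big).$$

If $Cr\ge0$ and $Cr\neq0$, then $\langle\tilde c_i,r\rangle>0$ for all $i$. Hence there is a $\Gamma>0$ such that $\Gamma\langle\tilde c_1,r\rangle>|\langle g,r\rangle|$ for all such $r\in\mathcal R$. Let the rows of $C'$ be

$$c'_0=\frac{\Gamma\tilde c_1+g}{w_0},\qquad c'_1=\frac{\Gamma\tilde c_1-g}{|w_1|},\qquad c'_i=\tilde c_i\quad(i=2,\dots,k).$$

Then $w^TC'=d^T$. The row space is as claimed because $I+\delta ee^T$ is invertible.

Suppose that $x\in X\setminus E(C)$. By Lemma 2.1, some $r\in\mathcal R$ is a feasible direction at $x$ with $Cr\ge0$ and $Cr\neq0$. Then $C'r>0$, so $x\notin E(C')$.

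Now suppose that $x\in E(C)$, and let $z$ be a feasible direction at $x$ with $C'z\ge0$. This inequality gives

$$\Gamma\langle\tilde c_1,z\rangle\ge|\langle g,z\rangle|,\qquad \langle\tilde c_i,z\rangle\ge0\quad(i=1,\dots,k).\tag{1}$$

Decompose $z$ by Lemma 2.1. Since $x$ is efficient, each vector $r$ in the decomposition has $Cr=0$ or $\nu(Cr)>0$. The signs agree, so $\nu$ is additive on this decomposition, and therefore $\|Cz\|_\infty\le N\nu(Cz)$. If $Cz\ne0$, it follows that $\langle c_i,z\rangle\le-\|Cz\|_\infty/(kN)$ for some $i$. Then

$$\langle\tilde c_i,z\rangle\le\Big(k\delta-\frac1{kN}\Big)\|Cz\|_\infty<0,$$

contrary to (1). Thus $Cz=0$. By (1), $\langle g,z\rangle=0$, and so $C'z=0$. Hence $x\in E(C')$.

For rational data, scale the rows of $A$ and $C$ to integers. By Lemma 2.1 we may then take $N=n\alpha D$ and $\Gamma=1+D\|g\|_1/\delta$. Both numbers have polynomial size. ■

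COROLLARY 3.1. *Every exact algorithm for problem (PD), including that of [1], solves problem (PI) when it is applied to $C'$. Moreover, for any $q$ vectors, $E(C)$ has a presentation with $k+q$ rows whose row space contains them all.*

*Proof.* The two problems have the same feasible set and objective function. For the second statement, apply the theorem $q$ times. ■

The following example shows that the theorem is sharp for $k=2$. Corollary 5.1 will do the same for larger $k$.

EXAMPLE 3.1. Let $X=[0,1]^3$ and

$$C=\begin{bmatrix}1&1&2\\-2&-1&-1\end{bmatrix},\qquad d=\begin{bmatrix}1\\-1\\1\end{bmatrix},\qquad C'=\begin{bmatrix}4&2&7\\2&4&5\\-2&-1&-1\end{bmatrix}.$$

Both $E(C)$ and $E(C')$ equal the path through $(0,0,0)$, $(0,0,1)$, $(0,1,1)$ and $(1,1,1)$. The vector $d^T$ is half the difference of the first two rows of $C'$.

The row space of any presentation contains vectors with signs $(-,-,0)$ and $(0,+,+)$, since these describe maximal efficient faces. With two rows, these vectors span the row space. But a combination of them whose first and third entries are positive also has a positive second entry. So no presentation with two rows is dependent.

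If a presentation of any size has $w\ge0$, then some maximizer of $\langle d,x\rangle$ over $X$ is efficient, namely one that maximizes the sum of the criteria among them. If $w\le0$, some minimizer is efficient. Here the only maximizer is $(1,0,1)$ and the only minimizer is $(0,1,0)$. Neither is efficient, so $w$ must have entries of both signs.

## 4. The Landscapes of Three-Criteria Problems

We next determine what dependence excludes when $k=3$. Assume that $d^T=w^TC$, and let $P=CX-R^3_+$. The vertices and bounded edges of $P$ are the nondominated extreme points and edges of $CX$. They form a graph $G$ with vertex set $V$, and $f(y)=\langle w,y\rangle$ gives the objective values on $V$. We call $(G,f)$, up to isomorphism, the *landscape* of the problem.

The local optima of [1] are the efficient extreme points with no improving efficient edge. Efficient faces of $X$ map into nondominated faces of $CX$, and the latter have efficient faces as preimages. Hence an extreme point $x$ with $Cx\in V$ is a local optimum exactly when $Cx$ is a local maximum of $f$ on $G$.

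Now let $G$ be any nonempty finite graph with vertex set $V$, and let $f\colon V\to R$. Call $(G,f)$ *strict* if adjacent vertices have different values.

DEFINITION 4.1. A *completion* of $G$ is a 3-connected planar graph obtained by adding three vertices $s_1,s_2,s_3$ that form a triangular face $T$, together with edges from these vertices to $V$.

Given a strict pair $(G,f)$ and a vector $w$ with no zero entry, direct each edge of $G$ toward its larger value. Direct the edges between $s_i$ and $V$ away from $s_i$ if $w_i>0$, and toward $s_i$ if $w_i<0$. A vertex of $V$ is a *peak* if it has no outgoing edge, and a *pit* if it has no incoming edge.

THEOREM 4.1. *Let $(G,f)$ be strict, and let $w\in R^3$ have no zero entry.*

(a) *Suppose that $w$ has entries of both signs. Then $(G,f)$ is the landscape of a problem with $d^T=w^TC$ if and only if $G$ has a completion with no peak and no pit.*

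(b) *Suppose that $w>0$. Then $(G,f)$ is such a landscape if and only if $G$ has a completion with no pit, exactly one peak $v^*$, and directed paths from $s_1,s_2,s_3$ to $v^*$ that share no other vertex.*

The case $w<0$ is obtained by applying (b) to $-f$ and $-w$.

The proof takes place in the weight triangle $\Delta=\{\lambda\ge0\mid\langle e,\lambda\rangle=1\}$. Fix a completion. Its planar dual is 3-connected and has $T$ as a vertex of degree three. Deleting $T$ leaves a plane graph $H$, which we draw in a disc and whose vertices we call *nodes*. The regions of $H$ are the elements of $V$, and its interior edges are dual to the edges of $G$.

The three neighbors of $T$ divide the boundary of $H$ into three *sides*. Side $l$ is dual to the edges between $s_l$ and $V$, and $F_l$ denotes the opposite corner. We draw $H$ so that $F_1,F_2,F_3$ occur counterclockwise.

We need a form of Tutte's theorem [21] that allows collinear boundary nodes. We prove it by the forest expansion that underlies the all-minors matrix tree theorem [3].

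LEMMA 4.1. *Give the interior edges of $H$ positive weights. Place the boundary nodes in order at distinct points $\lambda_F$ of the boundary of $\Delta$, with $\lambda_{F_l}=e_l$. Place each inner node at the weighted mean of its neighbors. Then $\det(\lambda_{J_1},\lambda_{J_2},\lambda_{J_3})>0$ whenever $J_1,J_2,J_3$ occur counterclockwise around a region. The regions become convex polygons that tile $\Delta$ edge to edge, with the adjacencies of $H$.*

*Proof.* Use row vectors with one coordinate for each inner node and three further coordinates. Put $\xi_F=(e_F,0)$ for an inner node and $\xi_F=(0,\lambda_F)$ for a boundary node. Let $\omega$ denote the weights. Form the square matrix whose rows are $\sum_{F'}\omega_{FF'}(\xi_F-\xi_{F'})$ for the inner nodes $F$, followed by $\xi_{J_1},\xi_{J_2},\xi_{J_3}$. Its upper left block $L$ is a Laplacian with boundary conditions, so it is positive definite. By the Schur complement formula, the determinant of the matrix is $\det L\cdot\det(\lambda_{J_1},\lambda_{J_2},\lambda_{J_3})$.

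Expand this determinant by linearity in the rows of the inner nodes. Each term chooses one neighbor for every inner node, and it vanishes if the choices contain a cycle. Otherwise the choices lead each node $J$ to a boundary node $\rho(J)$, and the same formula shows that the term is a positive multiple of

$$\det(\lambda_{\rho(J_1)},\lambda_{\rho(J_2)},\lambda_{\rho(J_3)}).$$

If the three boundary nodes are distinct, the paths leading to them are disjoint, so by planarity they occur counterclockwise. Thus every term is nonnegative. A term is positive if its three boundary nodes are distinct and do not lie on one side.

To find such a term, use 3-connectivity to choose paths from $J_1,J_2,J_3$ to $T$ that share only $T$. Stop each path at its first boundary node. Suppose that these three nodes lie on side $l$. Join the two outer stopped paths through the given region and through the dual face $s_l$. The resulting closed curve separates the middle node from $T$, so the middle path could not reach $T$. This is a contradiction. Extending the stopped paths to an acyclic choice of neighbors now gives a positive term.

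The regions therefore become strictly convex, positively oriented polygons. Their oriented boundaries add up to the boundary of $\Delta$. By counting winding numbers, each point of $\Delta$ off the edges lies in exactly one polygon. ■

*Proof of Theorem 4.1.* We begin with necessity. The cone in $R^4$ generated by the points $(y,1)$, $y\in V$, and the vectors $(-e_i,0)$ is a cone over a 3-polytope. The graph of this polytope is a completion of $G$, in which the edges between $s_i$ and $V$ are the rays of $P$ in direction $-e_i$. Our directions are those in which $\langle w,y\rangle$ increases.

A peak maximizes $\langle w,y\rangle$ over $P$, which is possible only if $w\ge0$. Similarly, a pit requires $w\le0$. This settles (a). In case (b) it shows that there is no pit and, by strictness, exactly one peak.

For the three paths, cut the cone by $Kt-\langle w,y\rangle=1$, where $t$ is the fourth coordinate and $K>\max f$. On this 3-polytope, $t$ vanishes on $T$ and equals $1/(K-f)$ on $V$. Attach a shallow pyramid to $T$, and perturb $t$ slightly so that all vertex values differ. The theorem of Holt and Klee [8] states that a 3-polytope with such a function has three increasing paths from its lowest to its highest vertex that share only their ends. Deleting the apex of the pyramid gives the required paths.

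We prove sufficiency in four steps.

*Step 1: angles.* Every directed edge of the completion lies on a directed path that starts at some $s_i$. The path can be taken to end at some $s_j$ in case (a), and at $v^*$ in case (b). Adding up such paths gives a flow $\psi_1$ that is positive on every directed edge.

In case (a), let $\psi=\varepsilon\psi_1$. In case (b), obtain $\psi$ from $\varepsilon\psi_1$ by adding equal flows along the three given paths, so that the total entering $v^*$ is $2\pi$. For small $\varepsilon>0$, the flow on each edge and the total flow $\sigma_l$ at each $s_l$ lie in $(0,\pi)$.

Direct each edge of $H$ so that the head of its dual edge lies on its left. The net flow into each region is $0$ or $2\pi$. We can therefore give the nodes angles, modulo $2\pi$, that increase by $\psi$ along each edge of $H$. Let $u_F\in R^2$ be the unit vector with the angle of $F$.

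Going counterclockwise along side $l$, the angle changes strictly monotonically, by $\sigma_l\operatorname{sign}w_l$ in total. Put $w^0_l=\operatorname{sign}(w_l)\sin\sigma_l$, and define a linear map $\Pi\colon R^3\to R^2$ by $\Pi e_l=u_{F_l}$. Checking on unit vectors gives

$$\det(\Pi p,\Pi q)=\langle w^0,p\times q\rangle.\tag{2}$$

It suffices to realize $(G,f)$ with $w^0$, since a positive scaling of the criteria turns $w^0$ into $w$. For a node $F$ on side $l$, let $p_F\ge0$ be the unique vector with zero $l$th entry and $\Pi p_F=u_F$.

*Step 2: weights.* Suppose that the edge $FF'$ is dual to an edge of $G$ directed from $v$ to $v'$. Give it the weight

$$\omega_{FF'}=\frac{f(v')-f(v)}{\sin\psi(vv')}>0.$$

For either direction of travel from $F$ to $F'$, we then have

$$\omega_{FF'}\det(u_F,u_{F'})=f(\text{left region})-f(\text{right region}).\tag{3}$$

Around an inner node $F$, the right-hand sides sum to zero. Hence $\sum_{F'}\omega_{FF'}u_{F'}=\mu_Fu_F$, where $\mu_F=\sum_{F'}\omega_{FF'}\langle u_F,u_{F'}\rangle$.

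Let $Q$ be the symmetric matrix, indexed by the inner nodes, with diagonal entries $\mu_F$ and off-diagonal entries $-\omega_{FF'}$. As $\varepsilon\to0$, the matrix $\varepsilon Q$ tends to a Laplacian with boundary conditions. Its weights are positive, except that they vanish on the duals of the three paths in case (b).

Those paths form a tree, while every nonempty cut of the dual graph corresponds to an edge set containing a cycle. So every inner node is still joined to the boundary by edges of positive weight, and the limit is positive definite. Fix $\varepsilon$ so small that $Q$ is positive definite. Its off-diagonal entries are nonpositive, so $Q^{-1}\ge0$.

*Step 3: the drawing.* Define $p_F\in R^3$ at the inner nodes by solving

$$\mu_Fp_F=\sum_{F'}\omega_{FF'}p_{F'}.\tag{4}$$

Then $p_F\ge0$. The vectors $\Pi p_F$ and $u_F$ solve the same nonsingular system, so $\Pi p_F=u_F$ and $p_F\ne0$. Put $h_F=\langle e,p_F\rangle>0$ and $\lambda_F=p_F/h_F$. By (4), at each inner node

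$$\sum_{F'}\omega_{FF'}h_Fh_{F'}(\lambda_{F'}-\lambda_F)=0.$$

Lemma 4.1 now gives a tiling of $\Delta$ by convex polygons $K_v$, $v\in V$.

*Step 4: the outcomes.* Choose points $y_v\in R^3$ such that, for each interior edge traveled from $F$ to $F'$,

$$y_{\text{left}}-y_{\text{right}}=\omega_{FF'}\,p_F\times p_{F'}.\tag{5}$$

This is possible because the disc is simply connected and, by (4), the right-hand sides sum to zero around each inner node. By (2) and (3), a translation of the points gives $\langle w^0,y_v\rangle=f(v)$ for all $v$.

Consider the function equal to $\langle\lambda,y_v\rangle$ on $K_v$. By (5) it is continuous across each interior edge. By (5) and Lemma 4.1, $\langle\lambda,y_{\text{left}}-y_{\text{right}}\rangle>0$ inside the left polygon. So the function is convex, with a strict crease at each interior edge. It follows that $K_v$ is exactly the set of weights for which $y_v$ is a best point.

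The tiling is thus the normal fan of $\operatorname{conv}\{y_v\}-R^3_+$, restricted to $\Delta$. The vertices and bounded edges of this polyhedron therefore form $G$. To finish, let $X$ be the standard simplex in $R^V$ and let $C$ have columns $y_v$. ■

COROLLARY 4.1. *Let $(G,f)$ be strict.*

(a) *The pair $(G,f)$ is the landscape of some three-criteria problem (PD) if and only if it meets the conditions of Theorem 4.1 for some $w$ with no zero entry. This depends on $f$ only through the directions that it gives to the edges.*

(b) *Suppose that $G$ is a triangulated disc, and that the local maxima and the local minima of $f$ lie on two disjoint arcs of its boundary. Then $(G,f)$ is a landscape for every $w$ with nonzero entries of both signs.*

*Proof.* If a problem has zero entries in $w$, a small change of $w$ removes them and keeps the directions of the edges of $G$. The conditions involve only these directions and the signs of $w$. This proves (a).

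For (b), we may assume by symmetry that only $w_3$ is negative. Divide the boundary at three vertices into closed arcs, so that the third arc contains the maxima and the other two contain the minima. Join $s_l$ to every vertex of the $l$th arc. The result is a simple triangulation of the sphere, so it is 3-connected. It has no peak or pit. ■

## 5. Saving the Additional Criterion

In Theorem 4.1 we were free to choose $X$. With $X$ fixed, the situation is very different. Throughout this section $X=[0,1]^n$.

Problem $(\mathrm{HD}_k)$, for hidden dependence, is the following. Given an integer $k\times n$ matrix $C$ and $d\in\{0,1\}^n$, decide whether $E(C)$ has a dependent presentation with $k$ rows. Recall that solving polynomial equations with integer coefficients over the reals is complete for the class $\exists\mathbb R$, which contains NP [18].

THEOREM 5.1. *Fix $k\ge3$. From any finite system $S$ of polynomial equations with integer coefficients, one can compute in polynomial time an instance of $(\mathrm{HD}_k)$ with the following property. For every subfield $\mathbb K$ of the reals, the instance has a dependent presentation with $k$ rows and entries in $\mathbb K$ if and only if $S$ has a solution in $\mathbb K$. Problem $(\mathrm{HD}_k)$ is $\exists\mathbb R$-complete.*

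*Proof.* We take $k=3$ until the last step. The efficient set will encode the arithmetic of $S$, while $d$ will encode the requirement that the equations hold.

*Step 1: registers and tests.* After adding unknowns, each equation has the form $z_i+z_j=z_l$, $z_iz_j=z_l$ or $z_i=1$. Homogenize with a new unknown $z_0$, so that we seek a solution with $z_0\ne0$. Substitute $z_i=\zeta_i-\xi_i-\eta_i$ for all $i\ge0$, expand, and move the negative terms across. The $h$th equation, $h\ge1$, becomes $P_h=Q_h$. Each side is a sum of boundedly many monomials of degree one or two.

Introduce two further variables $\rho_h,\rho'_h$ for each equation. The following quantities are called *registers*:

- all the variables $\xi_i,\eta_i,\zeta_i,\rho_h,\rho'_h$;
- each quadratic monomial that occurs;
- the partial sums leading from $\rho_h$ to $\rho_h+P_h$, and from $\rho'_h$ to $\rho'_h+Q_h$;
- the sums $\rho_h+P_h+\rho'_h$.

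Each register other than a variable is the sum or product of two earlier ones. A *test* is a triple $(u,v,t)$ of registers. Test $0$ is $(\xi_0,\eta_0,\zeta_0)$, for which $t-u-v=z_0$. Test $h$ is $(\rho'_h+Q_h,\ \rho_h,\ \rho_h+P_h+\rho'_h)$, for which $t-u-v=P_h-Q_h$.

Now set $\zeta_i=\xi_i+\eta_i$ for all $i$, so that every test has $t=u+v$. The registers become distinct nonconstant polynomials of degree at most two in the remaining variables. Indeed, the monomials are distinct by unique factorization. The sums are distinguished by which variables $\rho_h,\rho'_h$ they contain and by the positivity of the terms added.

Fix the remaining variables one at a time. Each nonzero polynomial of degree at most two rules out at most two values at each stage. We thus find positive integers of polynomial magnitude for which the registers have distinct values, all at least $2$. Call these the *base values*.

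*Step 2: a point configuration.* Represent a point $(x_1,x_2)$ of the plane by the vector $(x_1,x_2,1)$. Represent the slope $t$ by $(1,t,0)$, and the vertical slope $\infty$ by $(0,1,0)$. The slopes lie on the line at infinity, which we call $\ell$.

The configuration contains the slopes $0$, $1$, $\infty$ and the base values. It also contains one quadrangle $g_1g_2g_3g_4$ for each sum, product and test. In standard position, $g_1=(0,0)$ and $g_2=(1,0)$, so that $g_1g_2$ has slope $0$. The other vertices and slopes are given in the table, where $p=v/(v-1)$ and $s=(t-u-v)/(t-u)$.

| | $g_3$ | $g_4$ | $g_1g_3$ | $g_2g_3$ | $g_1g_4$ | $g_2g_4$ | $g_3g_4$ |
|---|---|---|---|---|---|---|---|
| sum $t=u+v$ | $(1,v)$ | $(0,-u)$ | $v$ | $\infty$ | $\infty$ | $u$ | $t$ |
| product $t=uv$ | $(p,p)$ | $(p,up)$ | $1$ | $v$ | $u$ | $t$ | $\infty$ |
| test $(u,v,t)$ | $(1,v)$ | $(s,u(s-1))$ | $v$ | $\infty$ | free | $u$ | $t$ |

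Conversely, suppose that the registers have any distinct finite values other than $0$ and $1$. Four distinct points with the listed slopes are then determined, up to translation and dilation, by intersecting lines. So the first two quadrangles force $t=u+v$ and $t=uv$. In the third, $g_1g_4$ is vertical exactly when $t=u+v$.

Let $W$ be the line $x_1=0$. Insert the quadrangles one at a time, using the base values and maps $g\mapsto\kappa g+(\alpha,\beta)$. Here $\kappa$ and $\beta$ are positive integers, while $\alpha$ is zero for tests and a positive integer otherwise. Thus $g_1$ and $g_4$ of each test lie on $W$. All other vertices have positive first coordinate.

We require that no new vertex lie on a line, other than $W$, through two earlier points. We also require that no earlier vertex lie on a new side other than $W$. These requirements exclude polynomially many nontrivial linear equations in the free parameters, so suitable small integers can be found in polynomial time. In the end, a line containing three of the points is $\ell$, or $W$, or a side of a quadrangle containing just its two vertices and its slope.

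Let $a_1,\dots,a_n\in R^3$ represent the points. Put $d_j=1$ if the point is off $W$ or is the vertex $g_4$ of test $0$. Put $d_j=0$ otherwise.

*Step 3: the criteria.* Let $L$ range over the lines, other than $W$, that pass through two of the points. Let $\nu_L$ be a normal vector of $L$. No $\nu_L$ is a multiple of $e_1$, so there is a small integer $\gamma$ such that $\chi=(0,1,\gamma)$ is orthogonal to none of them. Scale each $\nu_L$ into the plane $\mathcal A=\{\nu\mid\langle\nu,\chi\rangle=1\}$.

Choose a rational triangle $\Theta\subset\mathcal A$, with vertices $\nu^1,\nu^2,\nu^3$, that contains every $\nu_L$ in its interior. Put $C_{ij}=\langle\nu^i,a_j\rangle$, and clear denominators.

Write $\sigma(\nu)$ for the sign vector of $(\langle\nu,a_j\rangle)_j$. The equations $\langle\nu,a_j\rangle=0$ define an arrangement in $\mathcal A$ whose vertices are exactly the points $\nu_L$. Since the arrangement has a vertex, the closure of every cell contains one. Therefore

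$$E(C)=\bigcup_{\nu\in\operatorname{int}\Theta}F(\sigma(\nu))=\bigcup_LF(\sigma(\nu_L))=\bigcup_{\nu\in\mathcal A}F(\sigma(\nu)).\tag{6}$$

No line $L$ contains all the points of another. Hence the faces $F(\sigma(\nu_L))$ are the maximal efficient faces.

*Step 4: a solution gives a presentation.* Let $z$ solve $S$ over $\mathbb K$, with $z_0=1$. For a small rational $\varepsilon>0$, change each $\zeta_i$ to $\xi_i+\eta_i+\varepsilon z_i$. Recompute the registers and quadrangles, keeping the same $\kappa,\alpha,\beta$. This gives vectors $a_j(\varepsilon)\to a_j$, and a matrix $C(\varepsilon)$ formed with the same $\nu^i$.

All incidences on the lines $L$ persist. Hence each $\nu_L$ moves continuously and keeps its sign vector, so $E(C)\subseteq E(C(\varepsilon))$ for small $\varepsilon$.

For the reverse inclusion, suppose that along a sequence $\varepsilon\to0$ some $\nu_\varepsilon\in\Theta$ has an optimal face not contained in $E(C)$. Pass to a subsequence with $\nu_\varepsilon\to\nu$. The nonzero signs of $\sigma(\nu)$ persist, so these faces eventually lie in $F(\sigma(\nu))$. This contradicts (6). Thus $E(C(\varepsilon))=E(C)$ for small $\varepsilon$.

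The homogeneous equations hold at $\varepsilon z$, so the vertex $g_4$ of each test $h\ge1$ stays on $W$. In test $0$ we have $t-u-v=\varepsilon$, so $g_4$ acquires a positive first coordinate. The first coordinate of $a_j(\varepsilon)$ therefore has the sign of $d_j$ for every $j$. Scale the columns by positive numbers to make it equal to $d_j$. Since $e_1$ is a combination of $\nu^1,\nu^2,\nu^3$, the result is a dependent presentation over $\mathbb K$.

*Step 5: a presentation gives a solution.* Let $C'$ be a dependent presentation over $\mathbb K$, with columns $a'_j$. By (6) and the remark after Theorem 2.1, for each $L$ some linear function vanishes at $a'_j$ exactly when the $j$th point lies on $L$.

Every point lies on at least two of the lines $L$. So the $a'_j$ are nonzero and represent distinct points of the projective plane. The slope points lie on one line, and the other points lie off it. Choose coordinates over $\mathbb K$ in which this line is at infinity and the points $0$, $1$, $\infty$ have those slopes. The registers then receive distinct values in $\mathbb K$, and the quadrangles force all sums and products to be correct.

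Since $d^T=w^TC'$ and $d\ne0$, the points with $d_j=0$ are exactly those on one line. That line passes through $\infty$. It contains $g_1$ and $g_4$ of each test $h\ge1$, so $P_h=Q_h$. It contains $g_1$ but not $g_4$ of test $0$, so $z_0\neq0$. Dividing by $z_0$ solves $S$ over $\mathbb K$.

*Step 6: larger $k$, and membership.* For $k=3+q$, replace each $a_j$ by $(a_j,0)\in R^3\times R^q$. Add the vectors $(0,e_i)$ and $(-\chi,e_i)$ for $i=1,\dots,q$, and give them zero entries in $d$. The arrangement in $\mathcal A\times R^q$ has the vertices $(\nu_L,y)$ with $y\in\{0,1\}^q$. Let $\Theta$ be a simplex containing these in its interior. Steps 3 and 4 go through, since $(e_1,0)$ is orthogonal to the added vectors.

In any presentation with $k$ rows, the vertices $(\nu_L,e_i)$ show that the columns corresponding to the vectors $(0,e_i)$ are linearly independent. If the presentation is dependent, these columns are annihilated by $w$, as well as by the functions belonging to the vertices $(\nu_L,0)$. Taking the quotient by their span returns us to Step 5.

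Finally, for fixed $k$, the sign vectors of $\lambda^TC'$ over $\lambda>0$ can be listed with polynomially many arithmetic operations and comparisons. So a proposed real pair $(C',w)$ can be verified in polynomial time on a real RAM. By [5], every problem with such a verifier belongs to $\exists\mathbb R$. ■

COROLLARY 5.1. *For every $k\ge3$, there is a problem with $k$ criteria and integer data whose dependent presentations all have at least $k+1$ rows. There is another that has a dependent presentation with $k$ real rows, while every rational one has at least $k+1$ rows.*

*Proof.* Apply Theorem 5.1 to $z^2+1=0$ and to $z^2-2=0$. A presentation with fewer than $k$ rows could be extended to $k$ rows by repeating a row. ■

## 6. Concluding Remarks

For multiple objective linear programs, linear dependence can always be arranged at the cost of one criterion. It restricts the problem only when the number of criteria or the signs of $w$ are held fixed.

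Theorem 3.1 is a statement about exact arithmetic. Two of the new criteria are nearly parallel, and the outcome set can have more nondominated extreme points than before. We therefore make no claim about practical running times.

The theorem also depends on $X$ being polyhedral. Let $X$ be the unit ball in $R^3$, with the first two coordinates as criteria. The efficient set is an arc in the plane $x_3=0$. In any presentation, the maximizers of every positive combination of the rows must lie on this arc, so all the rows lie in that plane. No vector $d$ outside the plane can be made dependent.

Two questions remain open. We have not characterized landscapes in which adjacent values may coincide. Nor have we determined the complexity of deciding whether a graph has a completion of the kind required in Theorem 4.1.
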